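# Low-temperature bias of transition rates estimated by control through one collective variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced models of reversible diffusions overestimate transition rates. Yuan, Shah, Bentz, and Cameron proposed a remedy: control the full system with the reduced committor, and divide the reduced probability of being reactive by the mean crossover time. We determine the low-temperature bias of this estimator for overdamped Langevin dynamics and subexponential sample sizes. We assume that the collective variable is scalar, that its free energy profile is generic, and that the potential has a single, nondegenerate, low-lying critical point on each level set.

Suppose there is one barrier, and the noiseless controlled path approaches the saddle transversally from the reactant side at the slowest rate. Then the estimate is asymptotically a lower bound on the rate, with an explicit factor. Suppose instead that there is a unique deepest intermediate well, visited with probability tending to one, and that the sample size grows. If this well precedes the highest barrier, the estimator inherits the whole error of the reduced model. If it follows the barrier, that error factor is divided by the error factor at the exit saddle of the well. Finally, timing only the descent from the highest barrier gives an estimator that is asymptotically exact for every collective variable in our class.

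## 1 Introduction

The transition rate between two metastable sets equals the probability of being reactive divided by the mean duration of a reactive trajectory. Yuan, Shah, Bentz, and Cameron [1] turned this identity into a way of correcting a reduced model. They take the numerator from the reduced model. They obtain the denominator by simulating the full system under a control built from the reduced committor, with no reweighting. For a Lennard-Jones cluster, the reduced model gave the rate $0.097$, their scheme gave $0.022$, and direct simulation gave $0.025$.

We ask *what becomes of the error of the reduced model in this scheme*. Is it removed, inherited, or replaced by another error?

### 1.1 An overview

Three lines of work bear on this question.

The first is transition path theory [2]. The identity above appears in Hummer [3]. Lu and Nolen [4] proved it for diffusions and showed that the exact committor generates the reactive trajectories through a Doob transform. Cérou, Guyader, Lelièvre, and Malrieu [5] found the low-temperature law of the durations of these trajectories in one dimension; see also [6, 7]. All these results concern the exact committor.

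The second is model reduction. The effective dynamics of Legoll and Lelièvre [8] always give an upper bound on the rate, as shown by Zhang, Hartmann, and Schütte [9]. Berezhkovskii and Szabo [10] computed the excess at a harmonic saddle. Petersen, Lichtinger, and Covino [11] recently extended the upper bound to trial functions that violate the boundary conditions.

The third treats approximate controls. Earle and Van Koten [12] derived the change of measure between exact and approximate transition path processes. Schütte, Sikorski, Kresse, and Weber [13] lift controls from collective variables and correct them by Girsanov weights.

For the unweighted estimator, the evidence in [1] is numerical. It is accompanied by the argument that the numerator contains no derivatives of the committor and is therefore insensitive to errors. We know of no earlier computation of its limiting bias.

### 1.2 Goals and summary of main results

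Our goals are to compute this bias and to remove it. We work with overdamped Langevin dynamics and one collective variable (CV) satisfying Assumptions 1–3 below. The inverse temperature $\beta$ tends to infinity, and the sample size is subexponential in $\beta$. At each saddle $p$, the reduced model overestimates the flux by a factor $R_p\ge1$. Its rate is too large by the factor $R_s$ of the highest saddle $s$.

**1. A single barrier.** Suppose that the noiseless controlled path approaches $s$ transversally from the reactant side at the slowest rate. Then the ratio of the estimate to the true rate tends to an explicit number $\theta\le1$ (Theorem 3.1). The estimator and the reduced model therefore bracket the true rate asymptotically. The estimator is the more accurate of the two if every stable curvature at $s$ is at least twice the unstable one, and the constant two is sharp (Proposition 3.2). If the path bypasses $s$ and enters the product set transversally, the ratio diverges like $\log\beta$.

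**2. Intermediate wells.** Suppose that there is a unique deepest intermediate well, that it is visited with probability tending to one, and that the sample size grows. If the well precedes $s$, the ratio tends to $R_s$, so nothing is gained. If the well follows $s$, the ratio tends to $R_s/R_p$, where $p$ is the exit saddle of the well (Theorem 3.3).

**3. Removing the bias.** A variant that times only the descent from $s$ has ratio tending to one under Assumptions 1–3 alone (Theorem 4.1). It needs no path weights and no Hessians.

Section 2 fixes the setting, Sections 3 and 4 state the results, and Section 5 shows that every regime occurs. The proofs are in the appendices.

## 2 Background

### 2.1 The full and the reduced model

Let $\Omega$ be a Euclidean space, a flat torus, or a product of the two, of dimension $d\ge2$. Let the potential $V$ and the CV $\xi$ be smooth real functions on $\Omega$. Consider

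$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2\epsilon}\,dW_t,\qquad \epsilon=\beta^{-1}.\tag{1}$$

Put $A=\{\xi<a\}$, $B=\{\xi>b\}$, $\Omega_{AB}=\{a<\xi<b\}$, and $\Sigma_z=\{\xi=z\}$. We write $\mu=e^{-\beta V}$ and omit the normalization, which cancels from all ratios of rates. The committor $q$ minimizes

$$\epsilon\int_{\Omega_{AB}}|\nabla f|^2\mu\,dx,\qquad f|_{\partial A}=0,\quad f|_{\partial B}=1,\tag{2}$$

and the minimum is the transition rate $\nu$.

The reduced model [8, 9] restricts (2) to functions of $\xi$. Define

$$G(z)=\epsilon\int_{\Sigma_z}\mu|\nabla\xi|\,d\sigma,\qquad \bar\mu(z)=\int_{\Sigma_z}\mu|\nabla\xi|^{-1}d\sigma .$$

The reduced rate, committor, and probability of being reactive are

$$\tilde\nu=\Big(\int_a^bG^{-1}\Big)^{-1},\qquad \tilde q(z)=\tilde\nu\int_a^zG^{-1},\qquad \tilde\rho=\int_a^b\bar\mu\,\tilde q(1-\tilde q).\tag{3}$$

We take these quantities to be known exactly.

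### 2.2 The controlled process and the estimator

Let $h=\tilde q\circ\xi$, extended by $1$ on $B$. The controlled process is

$$dY_t=\big[-\nabla V+2\epsilon\nabla\log h\big](Y_t)\,dt+\sqrt{2\epsilon}\,dW_t .\tag{4}$$

Let $\Pi_z$ be the probability measure on $\Sigma_z$ proportional to $\mu|\nabla h|\,d\sigma$. As in the implementation in [1], trajectories start slightly outside $A$. Their initial law is $\Pi_{a_0}$ for a fixed $a_0>a$.

Let $\tau$ be the hitting time of $\bar B$, and let $\bar\tau$ be its average over $N$ independent trajectories. The estimator of [1] is

$$\hat\nu=\tilde\rho/\bar\tau .\tag{5}$$

Throughout, $\beta\to\infty$, and $N=N_\beta\ge1$ satisfies $\log N=o(\beta)$. Limits of random variables are in probability, and $O_P(1)$ means bounded in probability.

### 2.3 Assumptions

**Assumption 1.** The set $\{a\le\xi\le b\}$ is compact, and $\nabla\xi\ne0$ on it. For each $z\in[a,b]$, the restriction $V|_{\Sigma_z}$ has a unique global minimizer $\gamma(z)$, which is nondegenerate.

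The curve $\gamma$ is then smooth. The function $F=V\circ\gamma$ is the zero-temperature free energy, and $\nabla V=F'(z)\nabla\xi$ at $\gamma(z)$.

**Assumption 2.** We have $F'>0$ on $[a,a_0]$ and $F'(b)<0$. The critical points of $F$ are nondegenerate and have distinct values.

Let $z_*$ be the global maximizer of $F$, put $s=\gamma(z_*)$, and normalize $F(z_*)=0$. Define

$$M_-(z)=\max_{[a,z]}F,\qquad M_+(z)=\max_{[z,b]}F,$$

$$\delta=\min(M_-,M_+)-F,\qquad U=V-2M_-\circ\xi,\tag{6}$$

with $U=V$ on $B$. The function $\delta$ measures the depth of the intermediate wells. The function $U$ is the low-temperature limit of the potential of (4).

**Assumption 3.** For each $z\in[a,b]$, the only critical point of $V|_{\Sigma_z}$ in $\{U\le U(\gamma(a))\}$ is $\gamma(z)$.

Thus the level sets of the CV hide no low-lying wells. The CV need not be aligned with the transition, and no separation of time scales is required.

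**Remark 1.** The controlled process may have traps at higher energies. A subexponential sample does not see them, which is why our theorems concern the sample mean.

### 2.4 The error of the reduced rate

Let $z_p$ be a local maximizer of $F$ and let $p=\gamma(z_p)$. We call $p$ a *saddle*. The Hessian $\nabla^2V(p)$ has exactly one negative eigenvalue, $-\lambda_p$ (Appendix A). Put

$$\kappa_p=|F''(z_p)|\,|\nabla\xi(p)|^2,\qquad R_p=\kappa_p/\lambda_p\ge1 .$$

Then

$$\tilde\nu/\nu\to R_s .\tag{7}$$

This follows from the Eyring–Kramers formula [14] and is essentially the calculation of [10]. It is recovered in Appendix B.

## 3 The bias of the estimator

### 3.1 A single barrier

Write $H=\nabla^2V(s)$, $n=\nabla\xi(s)/|\nabla\xi(s)|$, $\lambda=\lambda_s$, and $\kappa=\kappa_s$. The matrix

$$H^+=H+2\kappa\,nn^\top$$

is positive definite (Appendix A). Let $\alpha$ be its smallest eigenvalue, and put

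$$\theta=\frac{2\alpha}{\lambda+\alpha}.\tag{8}$$

Suppose that $z_*$ is the only critical point of $F$. Then $\nabla U$ is Lipschitz, and we define the *noiseless controlled path* by

$$\dot\phi_t=-\nabla U(\phi_t),\qquad\phi_0=\gamma(a_0).$$

On $\gamma$ we have $\nabla U=-|F'|\nabla\xi$. By Assumption 3, the path therefore either reaches $\partial B$ or converges to $s$. On the reactant side of $s$, the Hessian of $U$ tends to $H^+$.

**Theorem 3.1.** *Let Assumptions 1–3 hold, and let $z_*$ be the only critical point of $F$. Then $\tilde\rho\sim\nu\lambda^{-1}\log\beta$.*

*(a) If $\phi$ stays in $\Omega_{AB}$ and $e^{\alpha t}(\phi_t-s)\to v$ with $n\cdot v<0$, then*

$$\bar\tau=\Big(\frac1{2\alpha}+\frac1{2\lambda}\Big)\log\beta+O_P(1),\qquad\frac{\hat\nu}{\nu}\to\theta .$$

*(b) If $\phi$ first reaches $\partial B$ at a finite time $T$, and does so transversally, then*

$$\bar\tau\to T,\qquad\frac{\hat\nu}{\nu\log\beta}\to\frac1{\lambda T}.$$

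The proof is in Appendix C. Other behaviors of $\phi$, such as convergence to $s$ along a faster eigendirection, are not covered.

To leading order, the numerator of (5) does not depend on the CV, which confirms the argument of [1] in this regime. In case (a), the whole bias comes from the ascent, which proceeds at rate $\alpha$ instead of $\lambda$.

**Proposition 3.2.** *Let $-\lambda<0<\omega_2\le\dots\le\omega_d$ be the eigenvalues of $H$.*

*(a) We have $\alpha\le\min(\lambda,\omega_2)$. Hence $\theta\le1\le R_s$. If $R_s>1$, then $\theta<1$.*

*(b) If $\omega_2>\lambda$, then*

$$\frac1\theta-1\le\frac{\lambda}{\omega_2-\alpha}\,(R_s-1),\tag{9}$$

*with equality when $d=2$. In particular, $1/\theta\le R_s$ whenever $\omega_2\ge2\lambda$. The constant $2$ cannot be lowered.*

The proof is in Appendix D. Stiff stable modes thus suppress the error of the reduced model. A soft mode has the opposite effect. If $\omega_2<\lambda$, then $\theta\le2\omega_2/(\lambda+\omega_2)<1$, however close $R_s$ is to one.

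### 3.2 Intermediate wells

Now suppose that $\delta$ has a unique maximizer $z_m$, with $\delta_m=\delta(z_m)>0$. Then $m=\gamma(z_m)$ is the bottom of the deepest intermediate well. Any number of shallower wells is allowed.

The function $U\circ\gamma=F-2M_-$ has a unique maximizer $z_p$ on $[z_m,b]$. The point $p=\gamma(z_p)$ is the bottleneck through which the controlled process leaves the well, and $U(p)-U(m)=\delta_m$. There are two cases.

- If $z_m>z_*$, then $p$ is the highest saddle between $m$ and $B$.
- If $z_m<z_*$, then $z_p$ is the first point after $z_m$ at which $F$ regains the value $M_-(z_m)$. By Assumption 2, $F'(z_p)>0$. The slope of $U\circ\gamma$ jumps there from $F'(z_p)$ to $-F'(z_p)$, so the bottleneck is a *corner* created by the control.

**Theorem 3.3.** *Let Assumptions 1–3 hold, and let $\delta$ have a unique maximizer $z_m$, with $\delta_m>0$. Fix a sufficiently small closed ball $S$ centered at $m$. Let $P_\beta$ be the probability that a controlled trajectory visits $S$ before $\bar B$. If $\liminf P_\beta>0$ and $N\to\infty$, then*

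$$P_\beta\,\frac{\hat\nu}{\nu}\to\begin{cases}R_s,&z_m<z_*,\\[2pt] R_s/R_p,&z_m>z_*.\end{cases}\tag{10}$$

The proof is in Appendix E. The factor $P_\beta$ can be estimated from the simulation.

**Remark 2.** When $z_m>z_*$, the proof shows that $\tilde\rho$ is asymptotically proportional to $R_s/R_p$. The numerator is then sensitive to the CV, although it contains no derivatives of the committor. The scheme succeeds in this regime when the errors at two different saddles cancel.

## 4 Estimation of the transition rate from the descent

The errors in Section 3 arise during the ascent and in the wells. Both can be left out of the measurement.

Fix $z_+\in(z_*,b]$ such that $F'<0$ on $(z_*,z_+]$. Start (4) from $\Pi_{z_*}$ and stop it on $\Sigma_{z_+}$. Let $\tau^\downarrow$ be the time it spends in $\{\xi>z_*\}$, and let $\bar\tau^\downarrow$ be the average over $N$ independent trajectories. Define

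$$\check\nu=\frac{\rho^\downarrow}{\bar\tau^\downarrow},\qquad\rho^\downarrow=\int_{z_*}^{z_+}\bar\mu\,\tilde q\,\Big(1-\frac{\tilde q}{\tilde q(z_+)}\Big)dz .\tag{11}$$

Starting trajectories at the top of a barrier is a classical idea; see, e.g., [3]. Formula (11) uses only the ingredients of (5).

**Theorem 4.1.** *Let Assumptions 1–3 hold.*

*(a) At any temperature at which $h=q$, we have $\rho^\downarrow/\mathbb E[\tau^\downarrow]=\nu$.*

*(b) Whether or not $h=q$, we have $\check\nu/\nu\to1$. The average duration of the simulated trajectories is $(2\lambda)^{-1}\log\beta+O_P(1)$.*

The proof is in Appendix F. Part (b) compares two quantities of order $\log\beta$, so the convergence should be expected to be slow.

## 5 Test problems

Consider the curved valley

$$V(x,y)=F(x)+\tfrac k2\,(y-g(x))^2,\qquad\xi=x,\tag{12}$$

where $F$ satisfies Assumption 2. To make the level sets compact, let $y$ range over a long circle, and smooth the parabola at energies far above $U(\gamma(a))$. Assumptions 1 and 3 then hold, with $\gamma(z)=(z,g(z))$.

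At a saddle, $\kappa=|F''|$. The numbers $\lambda$ and $\alpha$ are the smallest positive roots of

$$\lambda^2+\big[k(1+g'^2)-\kappa\big]\lambda-k\kappa=0,\qquad\alpha^2-\big[k(1+g'^2)+\kappa\big]\alpha+k\kappa=0.\tag{13}$$

With a single barrier, the noiseless controlled path solves

$$\dot x=|F'(x)|+kg'(x)(y-g(x)),\qquad\dot y=-k(y-g(x)).\tag{14}$$

### 5.1 A monotone valley

Let $F$ have one barrier and let $g'>0$. We check that Theorem 3.1(a) applies for every $k>0$.

While $x<z_*$, the velocity $(\dot x,\dot y)$ solves a linear system whose off-diagonal entries equal $kg'>0$. Its initial value is $(F'(a_0),0)$, so both components stay nonnegative. Hence $y\le g(x)$ and $\dot x\le F'(x)$. It follows that $x$ never reaches $z_*$, and so $\phi_t\to s$.

A nonconstant orbit converging to a nondegenerate minimum of a smooth gradient system has the form $s+e^{-\alpha't}(v+o(1))$, where $(\alpha',v)$ is an eigenpair of the Hessian [15, Ch. 13]. We apply this to $V-2F\circ\xi$. Here $-v$ has nonnegative entries, so the Perron–Frobenius theorem gives $\alpha'=\alpha$ and $n\cdot v<0$.

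The table evaluates (7) and (8) for $\kappa=1$ and $g'(z_*)^2=3$.

| $k$ | 0.01 | 0.1 | 1 | 10 |
|---|---|---|---|---|
| $\lim\tilde\nu/\nu$ | 1.03 | 1.36 | 3.30 | 3.93 |
| $\lim\hat\nu/\nu$ | 0.020 | 0.186 | 0.816 | 0.981 |

For $k=10$, the scheme reduces a nearly fourfold error to 2%. For $k=0.01$, it turns a 3% error into a fiftyfold one.

### 5.2 A valley that bends back

Let $F$ have one barrier, let $g'(z_*)\,[g(a_0)-g(z_*)]>0$, and let $k$ be small. As long as $y$ stays near $g(a_0)$, equation (14) gives $\dot x\ge c(|x-z_*|+k)$, with $c>0$ independent of $k$. At this speed, $x$ reaches $b$ in time $O(\log(1/k))$. During that time $y$ moves by only $O(k\log(1/k))$. Thus Theorem 3.1(b) applies, and $\hat\nu/\nu\to\infty$.

### 5.3 A valley with one intermediate well

Let $F$ have exactly three critical points $z_1<z_m<z_2$, with $F(z_1)>F(z_2)$, and let $g'(z_m)=0$. The gradient flow of $V$ preserves $\Sigma_{z_m}$ and carries its part in $\{U\le U(\gamma(a))\}$ to $m$. The control is exponentially small nearby. By (B-4), a trajectory crosses $\Sigma_{z_m}$ in this part with probability tending to one. Hence $P_\beta\to1$. The same holds when $A$ and $B$ are exchanged.

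By (13), the factors $R_1$ and $R_2$ at the two saddles can be given any values in $[1,\infty)$ by choosing $g'(z_1)$ and $g'(z_2)$. For $N\to\infty$, Theorem 3.3 gives

$$\hat\nu_{A\to B}/\nu\to R_1/R_2,\qquad\hat\nu_{B\to A}/\nu\to R_1 .$$

The true rate is the same in both directions. If $R_1=R_2=4$, the scheme is asymptotically exact in one direction and wrong by a factor of four in the other.

## 6 Conclusion

Under our assumptions, the accuracy of the estimator (5) has two possible sources. With one barrier, stiff stable modes make the controlled ascent nearly correct. With a deepest well after the highest barrier, the errors at two saddles may cancel. When the trajectories fall into a deepest well before the highest barrier, the simulation only reproduces the reduced rate. The descent estimator (11) is asymptotically exact in all these situations.

The Lennard-Jones computation in [1] uses two CVs at a fixed temperature and lies outside our theorems. We have not treated vector-valued CVs or level sets that hide metastable states.

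## Appendix A. Estimates for the reduced model

In the appendices, $c$ and $C$ denote positive constants independent of $\beta$, and $\beta$ is large.

**Step 1. Hessians.** The function $V_\perp=V-F\circ\xi$ is nonnegative and vanishes on $\gamma$. Its Hessian at $\gamma(z)$ is therefore positive semidefinite and singular. Its restriction to the tangent plane of $\Sigma_z$ is the Hessian $H_\perp(z)>0$ of $V|_{\Sigma_z}$.

At any saddle, define $H,n,\kappa,\lambda$ as in Section 3.1. The Hessian of $V_\perp$ there equals $H+\kappa nn^\top$. The function $t\mapsto\det(H+tnn^\top)$ is affine with slope $\det H_\perp$, so

$$\det(H+t\,nn^\top)=(t-\kappa)\det H_\perp .\tag{A-1}$$

Since $H>0$ on $n^\perp$ and $\det H<0$, the matrix $H$ has exactly one negative eigenvalue. Semidefiniteness of $H+\kappa nn^\top$ gives $\lambda\le\kappa$. Moreover, $H^+$ is positive definite and $\det H^+=|\det H|$.

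**Step 2. Laplace asymptotics.** Laplace's method with a parameter gives

$$G=\epsilon(2\pi\epsilon)^{\frac{d-1}2}e^{-\beta F}j_\epsilon,\qquad j_\epsilon=\frac{|\nabla\xi(\gamma)|}{\sqrt{\det H_\perp}}+O(\epsilon),\qquad\frac{G}{\epsilon\bar\mu}=|\nabla\xi(\gamma)|^2+O(\epsilon),\tag{A-2}$$

with errors measured in $C^1[a,b]$. For a saddle $p$, put

$$c_p=\frac{\lambda_p}{2\pi}\,\frac{(2\pi\epsilon)^{d/2}}{|\det\nabla^2V(p)|^{1/2}}\,e^{-\beta V(p)} .$$

Let $I$ be a closed interval on which $F$ is maximal only at the interior point $z_p$. Then (A-1) and (A-2) give

$$\Big(\int_IG^{-1}\Big)^{-1}\sim R_p\,c_p .\tag{A-3}$$

They also give

$$\tilde q\le\beta^Ce^{\beta M_-},\qquad1-\tilde q\le\beta^Ce^{\beta M_+}.\tag{A-4}$$

The reverse inequalities, with $\beta^{-C}$, hold on compact subsets of $(a,b]$ and $[a,b)$, respectively.

The control in (4) is $u(\xi)\nabla\xi$, where $u=2\epsilon\tilde q'/\tilde q$. It is bounded on compact subsets of $(a,b]$, because $G(z)\int_{z-\epsilon}^zG^{-1}\ge c\epsilon$.

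**Step 3. The control near the highest barrier.** Fix $z_+$ as in Section 4. Fix $z_-\in(a,z_*)$ such that $F'>0$ on $[z_-,z_*)$ and $F<F(z_-)$ on $[a,z_-)$. We claim that, uniformly on $[z_-,z_+]$,

$$u=2\max(F',0)+O(\sqrt\epsilon),\qquad u-F'\ge c\,(|z-z_*|+\sqrt\epsilon),\qquad|u'|\le C.\tag{A-5}$$

Extend the interval slightly to the left and write $F=-\psi^2/2$ on it, with $\psi$ smooth and $\psi'>0$. The rest of $[a,z]$ makes an exponentially small relative contribution to $\tilde q(z)$.

Put $t=\psi(z)/\sqrt\epsilon$ and $\varphi=\Phi'(t)/\Phi(t)$, where $\Phi$ is the standard normal distribution function. A standard normal variable conditioned to lie below $t$ has mean distance $\varphi+t$ from $t$ and variance $1-\varphi(\varphi+t)$. Hence $0<\varphi(\varphi+t)<1$.

Change the variable of integration in $\tilde q$ to $\psi$. The factor $1/(j_\epsilon\psi')$ is uniformly Lipschitz and bounded below. Replacing it by its value at the upper limit therefore causes a relative error $O(\sqrt\epsilon(\varphi+t))$. Consequently,

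$$u=2\sqrt\epsilon\,\psi'\varphi+O(\epsilon),\qquad F'=-\sqrt\epsilon\,\psi't .$$

The first two claims follow from $\varphi=\max(-t,0)+O(1)$ and $2\varphi+t\ge c(1+|t|)$. The third follows from

$$\epsilon u'=u\,\big(F'-u/2+O(\epsilon)\big)=-2\epsilon\psi'^2\varphi(\varphi+t)+O(\epsilon).$$

**Step 4. The numerator of (11).** Put $\zeta=z-z_*\ge0$. For $z\le z'\le z_+$ we have

$$F(z')-F(z)\le-c\zeta(z'-z)-c(z'-z)^2 .$$

By (A-2), the quantity $\bar\mu(z)\int_z^{z_+}G^{-1}$ is therefore at most $C/(\zeta+\sqrt\epsilon)$. On the range $\sqrt\epsilon\log\beta\le\zeta\le1/\log\beta$, it equals $(1+o(1))/(\kappa\zeta)$, and $\tilde q(z)/\tilde q(z_+)\to1$, both uniformly. The remaining values of $\zeta$ contribute $O(\log\log\beta)$ to the integral below. Hence

$$\rho^\downarrow=\tilde\nu\int_{z_*}^{z_+}\frac{\tilde q(z)}{\tilde q(z_+)}\,\bar\mu(z)\Big(\int_z^{z_+}G^{-1}\Big)dz\sim\frac{\tilde\nu\log\beta}{2\kappa}.\tag{A-6}$$

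## Appendix B. Exit times and capacities

We adapt the path argument of Holley, Kusuoka, and Stroock [16] and the capacity method of Bovier, Eckhoff, Gayrard, and Klein [14]. Proofs are included because our potential depends on $\beta$ and develops corners.

### B.1 Rough bounds

Fix $E_0\in(-F(a_0),-F(a))$ and put $D=\Omega_{AB}\cap\{U<E_0\}$. The closure of $D$ does not meet $\partial A$. Since $U\circ\gamma\le-M_-$, we have $U\circ\gamma\le-F(a_0)<E_0$ on $[a_0,b]$.

By Assumption 3, each $x\in\bar D$ can be joined to $\gamma(\xi(x))$ within its level set without increasing $U$. From there one can follow $\gamma$ to $\partial B$. We call this the *standard path* from $x$. Its height is controlled by the identity

$$\max_{[z,b]}U\circ\gamma=U(\gamma(z))+\delta(z),\tag{B-1}$$

in which both sides equal $-M_-(z)$ for $z\le z_*$ and $M_+(z)$ for $z\ge z_*$.

The process $Y$ has potential $U_\epsilon=V-2\epsilon\log h$ and is reversible with respect to $\mu_h=\mu h^2=e^{-\beta U_\epsilon}$. By (A-4), $U_\epsilon\to U$ uniformly on a fixed compact neighborhood of $\bar D$. Write $\mathcal E(f)=\epsilon\int|\nabla f|^2\mu_h$, with the integral taken over this neighborhood. For an open set $O\subset D$, let $\tau_O$ be the exit time from $O$. We use two elementary estimates.

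First, suppose that a path in $\{U<\ell\}$ joins $x$ to a fixed open set on which $f$ vanishes. Integrate $\nabla f$ along small translates of the path and apply the Cauchy–Schwarz inequality. For a fixed small ball $Q$ around $x$, this gives

$$\int_Qf^2dx\le e^{\beta\ell}\,\mathcal E(f).\tag{B-2}$$

Second, the drift is bounded in $D$. The Girsanov density relative to $\sqrt{2\epsilon}\,W$, over a time interval of length $\epsilon$, therefore has bounded second moment. By the Cauchy–Schwarz inequality,

$$\mathbb E_x\big[|f(Y_\epsilon)|;\ \epsilon<\tau_O\big]\le C\epsilon^{-d/2}\|f\|_{L^2(O,dx)}.\tag{B-3}$$

Also, the probability of moving a fixed distance before time $\epsilon\wedge\tau_O$ is $O(e^{-c\beta^2})$.

**Lemma B.1.** *Let $O\subset D$ be a fixed open set.*

*(a) If every $x\in\bar O$ can be joined to the exterior of $O$ within $\{U<U(x)+\ell\}$, then $\sup_O\mathbb E_x\tau_O\le e^{\beta(\ell+o(1))}$.*

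*(b) If every point of a compact set $K\subset\bar O$ can be joined to the exterior of $O$ within $\{U<\ell\}$, then*

$$\sup_{x\in K}\mathbb P_x\Big(\max_{t\le\tau_O}U(Y_t)\ge\ell\Big)\le e^{-c\beta}.$$

*Proof.* (a) Cover $\bar O$ by finitely many small balls and apply (B-2). This shows that the lowest Dirichlet eigenvalue satisfies $\Lambda\ge e^{-\beta(\ell+o(1))}$. By (B-3), $\mathbb P_x(\tau_O>t+\epsilon)\le\min(1,e^{C\beta-\Lambda t})$. Integrate in $t$.

(b) By compactness, the paths can be chosen in $\{U<\ell-3\eta\}$ for some $\eta>0$. Let $f_0\in[0,1]$ be a Lipschitz function of $U$ that equals $0$ for $U\le\ell-\eta$ and $1$ for $U\ge\ell$. Put $O'=O\cap\{U<\ell\}$ and $f(x)=\mathbb E_xf_0(Y_{\tau_{O'}})$. This function bounds the probability in question.

The Dirichlet principle gives $\mathcal E(f)\le\mathcal E(f_0)\le e^{-\beta(\ell-2\eta)}$. By (B-2), $\int f^2dx\le Ce^{-\beta\eta}$ over a neighborhood of $K$ on which $f_0=0$. Now write $f(x)=\mathbb E_xf(Y_{\epsilon\wedge\tau_{O'}})$ and apply (B-3) to the restriction of $f$ to that neighborhood. ∎

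The measure $\Pi_{a_0}$ concentrates exponentially at $\gamma(a_0)$. Part (b), applied to the standard paths, therefore gives

$$\mathbb P_{\Pi_{a_0}}(\tau\ne\tau_D)\le e^{-c\beta}.\tag{B-4}$$

Since $\log N=o(\beta)$, we may replace $\tau$ by $\tau_D$ in all $N$ trajectories.

### B.2 Sharp bounds at a bottleneck

In the setting of Section 3.2, the number $c_p$ has been defined when $p$ is a saddle. When $p$ is a corner, put

$$c_p=\tilde\nu\,\tilde q(z_m).$$

In both cases $c_p=e^{-\beta(U(p)+o(1))}$.

**Lemma B.2.** *(a) For each small $\eta>0$, there is a function $f\in[0,1]$ that equals $1$ on $\{\xi\le z_p-\eta\}$, vanishes on $\{\xi\ge z_p+\eta\}$, and satisfies $\mathcal E(f)\le(1+o(1))c_p$.*

*(b) If $f=1$ on a fixed ball around $m$ and $f=0$ on $B$, then $\mathcal E(f)\ge(1-o(1))c_p$.*

*Proof.* **Step 1. Upper bound at a saddle.** Here $h\to1$ near $\Sigma_{z_p}$. Let $\mathbf e$ be the unstable unit eigenvector at $p$, oriented so that $\mathbf e\cdot\nabla\xi(p)>0$. Put $x_1=\mathbf e\cdot(x-p)$.

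The Hessian is positive on both $\mathbf e^\perp$ and $\nabla\xi(p)^\perp$. Hence, near $p$, the functions $x_1$ and $\xi-z_p$ are nonzero and have the same sign on $\{V\le V(p)\}\setminus\{p\}$. Let $\vartheta=\chi x_1+(1-\chi)(\xi-z_p)$, where $\chi$ is a cutoff with small support that equals $1$ near $p$. Then $V>V(p)$ on $\{\vartheta=0\}\setminus\{p\}$.

For small $\eta'$, the function $V+\lambda_p\vartheta^2$ therefore attains its minimum over $\{|\vartheta|\le\eta'\}$ only at $p$. Its Hessian determinant there is $|\det\nabla^2V(p)|$. Let $f$ be the function of $\vartheta$ that decreases from $1$ to $0$ on $[-\eta',\eta']$ with derivative proportional to $e^{-\beta\lambda_p\vartheta^2/2}$. Laplace's method gives $\mathcal E(f)\sim c_p$.

**Step 2. Upper bound at a corner.** For fixed $z_m\le z'<z_p<z''$, equation (3) gives

$$\int_{z'}^{z''}\frac{dz}{G\tilde q^2}=\frac1{\tilde\nu}\Big(\frac1{\tilde q(z')}-\frac1{\tilde q(z'')}\Big)\sim\frac1{c_p}.\tag{B-5}$$

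Take $f$ affine in $1/h$ between the levels $z_p\pm\eta$. Its energy is at most the reciprocal of this integral.

**Step 3. Reduction of the lower bound to segments.** We may assume $\mathcal E(f)\le2c_p$. At a corner, let $\mathbf e=\nabla\xi(p)/|\nabla\xi(p)|$. For small fixed $t_0>0$, the points $p-t_0\mathbf e$ and $p+t_0\mathbf e$ can be joined to $m$ and to $B$, respectively, within $\{U<U(p)\}$. To do so, descend in the level set and then follow $\gamma$.

Apply (B-2) to $1-f$ and to $f$, and use Fubini's theorem. This yields $t_\pm$ near $\pm t_0$ such that

$$J(y)=f(p+y+t_-\mathbf e)-f(p+y+t_+\mathbf e),\qquad y\perp\mathbf e,\quad|y|\le\epsilon^{2/5},$$

satisfies $\int(J-1)^2dy\le e^{-c\beta}$. By the Cauchy–Schwarz inequality,

$$\mathcal E(f)\ge\int J(y)^2\,\Gamma(y)\,dy,\qquad\Gamma(y)=\epsilon\Big(\int_{t_-}^{t_+}\frac{dt}{\mu_h(p+y+t\mathbf e)}\Big)^{-1}.$$

It suffices to show that $\Gamma\ge(1-o(1))\,c_p\,\mathcal N$ uniformly, where $\mathcal N$ is a centered Gaussian density on $\mathbf e^\perp$ with covariance of order $\epsilon$.

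**Step 4. The integrals along the segments.** At a saddle,

$$V(p+y+t\mathbf e)=V(p)-\tfrac12\lambda_pt^2+\tfrac12y^\top\nabla^2V(p)\,y+O(|y|^3+|t|^3).$$

Laplace's method in $t$ gives the required bound.

At a corner, write $\mu_h^{-1}=e^{\beta V_\perp}\,(e^{\beta F}\tilde q^{-2})\circ\xi$ and use $z=\xi$ as the variable on the segment. We have $|t|\le C(|z-z_p|+\epsilon^{4/5})$, and

$$V_\perp=\tfrac12y^\top H_\perp y+O(|y|^3+|y||t|+t^2),\qquad e^{\beta F}\tilde q^{-2}\le\beta^Ce^{\beta U(p)-c\beta|z-z_p|}.$$

For small $t_0$, these bounds make the range $|z-z_p|>\epsilon^{4/5}$ negligible. On the remaining range, the error in $V_\perp$ is $o(\epsilon)$. Hence

$$\int_{t_-}^{t_+}\frac{dt}{\mu_h}\le(1+o(1))\,\frac{e^{\beta y^\top H_\perp y/2}}{|\nabla\xi(p)|}\int_{|z-z_p|\le\epsilon^{4/5}}\frac{e^{\beta F}}{\tilde q^2}\,dz .$$

Equations (A-2) and (B-5) now give the required bound, with $\mathcal N$ of covariance $\epsilon H_\perp^{-1}$. ∎

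The saddle argument applies unchanged with $(\mu,V,s)$ in place of $(\mu_h,U,p)$ and with $A$ in place of the ball around $m$. It gives the Eyring–Kramers formula $\nu\sim c_s$. Together with (A-3), this proves (7).

## Appendix C. Proof of Theorem 3.1

The main step is a lemma that holds with or without intermediate wells. Logarithmic exit times from a hyperbolic point of a fixed drift go back to Kifer [17]. Our drift depends on $\beta$, and its limit attracts on one side of $s$, so we use a Lyapunov function.

Take $z_\pm$ as in Appendix A, and put

$$O=D\cap\{z_-<\xi<z_+\},\qquad r(x)=(|x-s|^2+\epsilon)^{1/2},\qquad L(x)=1+\log\frac{r(x)^2}{\epsilon}.$$

**Lemma C.1.** *Under Assumptions 1–3, for all $x\in O$,*

$$\mathbb E_x\Big|\tau_O-\frac{\log\beta}{2\lambda}\Big|+\mathbb E_x\int_0^{\tau_O}\mathbf 1\{\xi(Y_t)\le z_*\}\,dt\le C\,L(x).$$

*Proof.* Let $\mathcal L=\epsilon\Delta-\nabla U_\epsilon\cdot\nabla$ be the generator of (4).

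**Step 1. Bounds on the controlled potential.** Let $x\in\bar O$, $z=\xi(x)$, and $\varrho=|x-\gamma(z)|$. By Assumptions 1 and 3, the component of $\nabla U_\epsilon$ tangent to $\Sigma_z$ has norm at least $c\varrho$. Also, $\nabla U_\epsilon=(F'-u)\nabla\xi+O(\varrho)$. Combining these facts with (A-5) and $\tilde q(z_*)\to1/2$, we obtain

$$cr\le|\nabla U_\epsilon|\le Cr,\qquad|\Delta U_\epsilon|\le C,\qquad|U_\epsilon|\le Cr^2 .\tag{C-1}$$

The function $U_\epsilon\circ\gamma$ has derivative $F'-u<0$ and is positive at $z_*$. Therefore

$$U_\epsilon>0\quad\text{on }O\cap\{\xi\le z_*\}.\tag{C-2}$$

**Step 2. A Lyapunov function.** For real $v$, put $\langle v\rangle=(v^2+36\epsilon^2)^{1/2}$ and

$$P(v)=\frac1{\langle v\rangle}\left[\frac1{1+e^{-v/(4\epsilon)}}+\langle v\rangle^{1/2}+\Big(\frac{\epsilon}{\langle v\rangle}\Big)^{1/2}\right].$$

Since $|(\log\langle v\rangle)'|\le1/(12\epsilon)$, we have $\epsilon P'\le P/2$. Define $\Psi$ by

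$$\Psi'(v)=P(v)\,e^{-K\arctan(v/\epsilon)},$$

with $\Psi=0$ at a fixed lower bound for $U_\epsilon$ on $\bar O$. The constant $K$ is chosen below. By (C-1),

$$\mathcal L\Psi(U_\epsilon)\le\Psi'(U_\epsilon)\left[C\epsilon-cr^2\Big(\frac12+\frac{K}{1+(U_\epsilon/\epsilon)^2}\Big)\right].$$

If $r^2\ge4C\epsilon/c$, the bracket is at most $-cr^2/4$. Otherwise $U_\epsilon/\epsilon$ is bounded and $r^2\ge\epsilon$, so the same bound holds for a large fixed $K$.

Since $\langle U_\epsilon\rangle\le Cr^2$, it follows that $\mathcal L\Psi(U_\epsilon)\le-c\,\Theta$, where

$$\Theta=\mathbf 1\{U_\epsilon>0\}+r+\sqrt\epsilon/r .$$

Integrating $P$ gives $0\le\Psi(U_\epsilon(x))\le CL(x)$. Dynkin's formula then yields

$$\mathbb E_x\int_0^{\tau_O}\Theta(Y_t)\,dt\le CL(x).\tag{C-3}$$

Together with (C-2), this bounds the second term in the lemma.

**Step 3. A function that grows at unit speed.** Use coordinates $(x_1,x_\perp)$ centered at $s$, with $x_1$ along the unstable eigenvector. Near $s$, the inequality $V\le0$ implies $|x_\perp|^2\le C_0x_1^2$. Let $\chi\in[0,1]$ be smooth, equal to $0$ on $[0,2C_0]$ and to $1$ on $[3C_0,\infty)$. Put

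$$Q=x_1^2+\epsilon+|x_\perp|^2\,\chi\Big(\frac{|x_\perp|^2}{x_1^2+\epsilon}\Big).$$

As a function of $(x,\sqrt\epsilon)\neq0$, this is smooth, positive, and homogeneous of degree two. Hence $Q\asymp r^2$, $|\nabla Q|\le Cr$, and $|\nabla^2Q|\le C$.

Let $f$ be $(2\lambda)^{-1}\log Q$ multiplied by a fixed cutoff that equals $1$ near $s$ and has small support in $O$. Then

$$|\nabla f|\le C/r,\qquad|\mathcal Lf|\le C,\qquad\Big|f+\frac{\log\beta}{2\lambda}\Big|\le CL .$$

Consider a point near $s$ at which $U_\epsilon\le0$. There $V\le0$, so $Q=x_1^2+\epsilon$ locally. Also $u=O(\sqrt\epsilon)$, by (C-2) and (A-5). The first component of the drift is thus $\lambda x_1+O(r^2+\sqrt\epsilon)$, and $\mathcal Lf=1+O(r+\sqrt\epsilon/r)$. At all other points $\Theta\ge c$. Hence $|1-\mathcal Lf|\le C\Theta$ throughout $O$.

Since $f=0$ on $\partial O$, Itô's formula gives

$$\tau_O+f(x)=\int_0^{\tau_O}(1-\mathcal Lf)(Y_t)\,dt-\sqrt{2\epsilon}\int_0^{\tau_O}\nabla f(Y_t)\cdot dW_t .$$

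The quadratic variation of the last term is at most $C\int_0^{\tau_O}\Theta\,dt$. Estimate (C-3) completes the proof. ∎

*Proof of Theorem 3.1.* Take $z_+=b$, and take $z_-$ so close to $a$ that $O=D$.

**Step 1. The numerator.** Apply (A-6), and then apply it again with $A$ and $B$ exchanged. Adding the results and using (7) gives

$$\tilde\rho\sim\tilde\nu\kappa^{-1}\log\beta\sim\nu\lambda^{-1}\log\beta .$$

**Step 2. Bounded time intervals.** By (A-5), the drift of $Y$ is $-\nabla U+O(\sqrt\epsilon)$. Put $Z_t=Y_t-\phi_t$. For fixed $t_0$ and $\eta'>0$, Gronwall's inequality and Gaussian tail bounds show that the event

$$\mathcal G=\Big\{\sup_{t\le t_0}|Z_t|\le\eta'\Big\}$$

has probability at least $1-e^{-c\beta}$. With probability tending to one, it therefore occurs for all $N$ trajectories. Taking $t_0$ slightly larger than $T$ and $\eta'$ small proves (b).

**Step 3. The ascent in case (a).** Since $n\cdot v<0$, we can choose $\eta>0$ and $t_0$ so that, for $t\ge t_0$, the closed ball of radius $\eta e^{-\alpha t}$ around $\phi_t$ lies in $D\cap\{\xi<z_*\}$. On this ball, $\nabla^2U\ge(\alpha-Ce^{-\alpha t})I$. Put

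$$t_1=\frac{\log\beta}{2\alpha},\qquad\sigma=t_1\wedge\inf\{t\ge t_0:\ |Z_t|\ge\eta e^{-\alpha t}\}.$$

Let $d\Xi=-\Xi\,dt+\sqrt2\,dW$, with $\Xi_{t_0}=0$. On $[t_0,\sigma]$, the process $Z'=Z-\sqrt\epsilon\,\Xi$ satisfies

$$\dot Z'=-H_tZ'+O\big(\sqrt\epsilon\,(1+|\Xi_t|)\big),$$

where $H_t$ is the average of $\nabla^2U$ over the segment from $\phi_t$ to $Y_t$. The correction $Ce^{-\alpha t}$ is integrable. On $\mathcal G$, Gronwall's inequality therefore gives

$$e^{\alpha t}|Z_t|\le C\eta'+C\sqrt\epsilon\Big[e^{\alpha t}|\Xi_t|+\int_{t_0}^te^{\alpha t'}(1+|\Xi_{t'}|)\,dt'\Big],\qquad t_0\le t\le\sigma .$$

Choose $\eta'$ so small that $C\eta'\le\eta/2$ and that $\mathcal G$ implies $\tau_D>t_0$. Summing over unit time intervals shows that the running maximum of the last term has expectation at most $C\sqrt\epsilon\,e^{\alpha t}=Ce^{-\alpha(t_1-t)}$. By Markov's inequality,

$$\mathbb P(\mathcal G,\ \sigma\le t)\le Ce^{-\alpha(t_1-t)}\quad(t<t_1),\qquad\text{so}\qquad\mathbb E[t_1-\sigma;\,\mathcal G]\le C .$$

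**Step 4. Conclusion.** On $\mathcal G$ we have $|Y_\sigma-s|\le Ce^{-\alpha\sigma}$, and hence $L(Y_\sigma)\le C+2\alpha(t_1-\sigma)$. The strong Markov property and Lemma C.1 give

$$\mathbb E\Big[\Big|\tau_D-t_1-\frac{\log\beta}{2\lambda}\Big|;\ \mathcal G\Big]\le C .$$

Averaging over the sample and using (B-4) proves the formula for $\bar\tau$. Step 1 then gives $\hat\nu/\nu\to\theta$. ∎

## Appendix D. Proof of Proposition 3.2

(a) Let $\alpha=\alpha_1\le\dots\le\alpha_d$ be the eigenvalues of $H^+$. Interlacing gives $\alpha\le\omega_2$ and $\alpha_j\ge\omega_j$ for $j\ge2$. Since $\det H^+=|\det H|$, it follows that $\alpha\le\lambda$. Equality forces $\alpha_j=\omega_j$ for all $j\ge2$. Comparing traces then gives $\kappa=\lambda$, that is, $R_s=1$.

(b) Put $\omega_1=-\lambda$, and let $n_j$ be the coordinates of $n$ in an orthonormal eigenbasis of $H$. The matrices $H$ and $H-\alpha I$ are invertible, while $H+\kappa nn^\top$ and $H^+-\alpha I$ are singular. The matrix determinant lemma gives

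$$\kappa\sum_j\frac{n_j^2}{\omega_j}=-1,\qquad\kappa\sum_j\frac{n_j^2}{\omega_j-\alpha}=-\frac12 .$$

Put $w_j=\kappa n_j^2(\omega_j+\lambda)/\omega_j$. Then $w_1=0$, $w_j\ge0$, and $\sum_jw_j=\kappa-\lambda=\lambda(R_s-1)$. Partial fractions give

$$\sum_{j\ge2}\frac{w_j}{\omega_j-\alpha}=-\frac{\lambda+\alpha}{2\alpha}+\frac\lambda\alpha=\frac1\theta-1 .$$

This proves (9), with equality for $d=2$. If $\omega_2\ge2\lambda$, the factor in (9) is at most one.

For sharpness, take $d=2$ and $\lambda<\omega_2<2\lambda$, and tilt $n$ slightly away from the unstable eigenvector. Then $R_s>1$ and $\alpha$ is close to $\lambda$, so the factor in (9) exceeds one. Every such pair $(H,n)$ is realized, up to an isometry, in Section 5.1. ∎

## Appendix E. Proof of Theorem 3.3

**Step 1. Isolating the well.** Put

$$B'=\{x\in\bar D:\ \xi\ge z_p,\ U\le U(p)-\delta_m/2\},\qquad O=D\setminus B' .$$

The compact set $B'$ does not meet $\Sigma_{z_p}$. For $z\le z_p$, equation (B-1) gives $U(\gamma(z))\ge U(p)-\delta(z)$. It follows that $m$ is the unique minimizer of $U$ on $\bar O$.

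Choose $S$ so small that the doubled ball $2S$ lies in $O\cap\{\xi<z_p\}$, and that $\delta\circ\xi>0$ and $U\le U(m)+\delta_m/4$ on $2S$. Then

$$\mu_h(O)\sim\mu_h(S),\qquad T_\beta:=\frac{\mu_h(S)}{c_p}=e^{\beta(\delta_m+o(1))}.$$

Consider the standard path from a point of $\bar D$ on the level $z$. Either $\gamma(z)$ is in the interior of $S$, or $\delta(z)\le\delta_m-c$. Lemma B.1(a) therefore gives

$$\sup_x\mathbb E_x\tau_{D\setminus S}=o(T_\beta).\tag{E-1}$$

**Step 2. The capacity.** Let $f_S(x)$ be the probability of hitting $S$ before leaving $O$. It minimizes $\mathcal E$ among functions equal to $1$ on $S$ and to $0$ outside $O$. Lemma B.2(b) gives $\mathcal E(f_S)\ge(1-o(1))c_p$.

For the upper bound, multiply the function of Lemma B.2(a) by a cutoff in $U$ that falls from $1$ to $0$ between $(U(p)+E_0)/2$ and $E_0$. The cutoff has energy $o(c_p)$. Thus $\mathcal E(f_S)\sim c_p$.

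**Step 3. The mean exit time from $O$.** Let $w(x)=\mathbb E_x\tau_O$. Green's identity gives

$$\int w\,d\mathfrak e=\int_Of_S\,\mu_h\,dx,$$

where $\mathfrak e$ is the equilibrium measure on $\partial S$, of total mass $\mathcal E(f_S)$. By Steps 1 and 2, the $\mathfrak e$-average of $w$ is $(1+o(1))T_\beta$. In particular, $\|w\|_\infty\ge(1-o(1))T_\beta$.

Next, $\mathcal E(w)=\int w\mu_h\le\|w\|_\infty\,\mu_h(O)$. Hence

$$\int_{2S}|\nabla w|^2dx\le e^{\beta\delta_m/2}\|w\|_\infty .$$

For $x\in S$, write $w(x)=\mathbb E_x[\epsilon\wedge\tau_O+w(Y_{\epsilon\wedge\tau_O})]$. Apply (B-3) to the deviation of $w$ from its mean on $2S$, and use the Poincaré inequality on $2S$. This gives

$$\operatorname{osc}_Sw\le2\epsilon+C\epsilon^{-d/2}e^{\beta\delta_m/4}\|w\|_\infty^{1/2}+Ce^{-c\beta^2}\|w\|_\infty=o(\|w\|_\infty).$$

By (E-1), $\|w\|_\infty\le\sup_Sw+o(T_\beta)$. It follows that $\|w\|_\infty\sim T_\beta$, and that $w\sim T_\beta$ uniformly on $S$.

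**Step 4. The mean exit time from $D$.** Let $w_D(x)=\mathbb E_x\tau_D$. The standard paths from $B'$ lie in $\{U<U(p)\}$. A trajectory from $B'$ to $S$ must cross $\Sigma_{z_p}$, where $U\ge U(p)$. By Lemma B.1(b), this happens before $\tau_D$ with probability at most $e^{-c\beta}$. Together with (E-1), this gives

$$w\le w_D\le w+o(T_\beta)+e^{-c\beta}\|w_D\|_\infty .$$

Hence $\|w_D\|_\infty\sim T_\beta$, and $w_D\sim T_\beta$ on $S$.

Now start from $\Pi_{a_0}$. The strong Markov property, (E-1), and (B-4) give

$$\mathbb E\tau_D=(P_\beta+o(1))\,T_\beta,\qquad\mathbb E\tau_D^2\le2\|w_D\|_\infty^2 .$$

Since $N\to\infty$ and $\liminf P_\beta>0$, Chebyshev's inequality and (B-4) yield $\bar\tau/(P_\beta T_\beta)\to1$.

**Step 5. The numerator.** Put $\tilde q_m=\tilde q(z_m)$. Since $\delta\circ\xi>0$ on $S$, we have $h\sim\tilde q_m$ and $1-h\sim1-\tilde q_m$ uniformly there.

One of $M_\pm(z)$ is always zero. Hence (A-4) gives

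$$\mu h(1-h)\le\beta^Ce^{\beta(\delta\circ\xi-V_\perp)},$$

with a matching lower bound on $S$. The exponent is maximal only at $m$. Therefore $\tilde\rho\sim\tilde q_m(1-\tilde q_m)\,\mu(S)$. Since $\mu_h(S)\sim\tilde q_m^2\,\mu(S)$, we obtain

$$\frac{\tilde\rho}{T_\beta}\sim\frac{1-\tilde q_m}{\tilde q_m}\,c_p .$$

If $z_m<z_*$, then $\tilde q_m\to0$ and $c_p=\tilde\nu\tilde q_m$. The right-hand side is then asymptotic to $\tilde\nu$.

If $z_m>z_*$, then $\tilde q_m\to1$, and (A-3) gives $1-\tilde q_m\sim\tilde\nu/(R_pc_p)$. The right-hand side is then asymptotic to $\tilde\nu/R_p$.

Step 4 and (7) complete the proof. ∎

## Appendix F. Proof of Theorem 4.1

(a) Put $q_*=\tilde q(z_*)$, $q_+=\tilde q(z_+)$, and

$$f=\frac{\min(q,q_*)}{\nu}\Big(1-\frac{\max(q,q_*)}{q_+}\Big).$$

This function vanishes on $\partial A\cup\Sigma_{z_+}$. It is piecewise affine in $q$, and its slope jumps by $-1/\nu$ at $q_*$. Hence, in the sense of distributions,

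$$-\epsilon\nabla\cdot(\mu\nabla f)=\nu^{-1}\epsilon\,\mu|\nabla q|\,d\sigma\big|_{\Sigma_{z_*}}=\Pi_{z_*}.$$

Thus $\mu f$ is the occupation density of (1), started from $\Pi_{z_*}$ and killed on $\partial A\cup\Sigma_{z_+}$. When $h=q$, the process (4) is the Doob transform of (1) by $q$, so its occupation density is $\mu fq/q_*$. Integrating over $\{z_*<\xi<z_+\}$ gives $\mathbb E\tau^\downarrow=\rho^\downarrow/\nu$.

(b) Let $O$ be the set in Lemma C.1, and put $\ell=\min(E_0,-F(z_-))>0$. Then $U\ge\ell$ on $\partial O\setminus\Sigma_{z_+}$. The measure $\Pi_{z_*}$ concentrates exponentially at $s$, where $U=0$. By Lemma B.1(b), with probability tending to one, all $N$ trajectories start in $O$ and leave it through $\Sigma_{z_+}$.

Laplace's method gives $\mathbb E|Y_0-s|^2=O(\epsilon)$, so $\mathbb EL(Y_0)=O(1)$. By Lemma C.1, both the average duration and $\bar\tau^\downarrow$ equal $(2\lambda)^{-1}\log\beta+O_P(1)$. Finally, (A-6) and (7) give $\rho^\downarrow\sim\nu(2\lambda)^{-1}\log\beta$. Hence $\check\nu/\nu\to1$. ∎
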